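# Sharp Hitting-Time Dependence for Average-Reward Q-Learning with a New Regularity Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Chen, Si and Wang proved that synchronous lazy Q-learning reaches accuracy $\varepsilon$ in $\widetilde O(2^{6K}\varepsilon^{-2})$ iterations, where $K$ bounds the hitting time of a reference state. We determine the true dependence on $K$. With the best constant stepsize, the same algorithm needs $\widetilde\Theta(K^5\varepsilon^{-2})$ iterations to estimate the Q-function. For small $\varepsilon$, it needs $\widetilde\Theta(K^4\varepsilon^{-2})$ iterations to find an $\varepsilon$-optimal policy. The upper bounds extend to all weakly communicating Markov decision processes. The main tool is a regularity principle: sampling noise does not accumulate in the Bellman residual, even without contraction.

## 1 Introduction

Q-learning (Watkins and Dayan, 1992) stores one number per state–action pair and corrects it after each sampled transition. With discounting, its sample complexity is known up to logarithms (Li et al., 2024). The average-reward case is harder because the Bellman operator is only nonexpansive.

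Chen et al. (2026a) assumed that every policy reaches a reference state in expected time at most $K$. They built a seminorm in which the lazy Bellman operator contracts, and deduced that $\widetilde O(2^{6K}\varepsilon^{-2})$ iterations suffice. They asked whether the dependence on $K$ and the structural assumption could be improved. We answer both questions in the synchronous setting, changing only the value of their constant stepsize.

Our contributions are the following.

(i) **A Regularity Principle.** The Bellman residual is bounded, up to logarithms, by the noiseless rate plus the noise of a single averaging window (Theorem 3.2).

(ii) **Sharp Bounds for Lazy Q-learning.** We replace $2^{6K}$ by $K^5$ for the Q-function and by $K^4$ for the policy (Theorem 4.1). No constant stepsize improves either exponent (Theorem 4.2).

(iii) **Weakly Communicating MDPs.** Theorem 4.1 needs only an error-bound constant $\kappa$ and a span bound $H$, both finite in this class. We also obtain a rate $\widetilde O(T^{-1/4})$ that is free of $\kappa$ (Theorem 4.3). With variance reduction, $\widetilde O(\kappa^2H\varepsilon^{-2}+\kappa^3)$ samples per pair suffice to estimate the Q-function (Theorem 5.1).

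### 1.1 Literature Review

**Last-iterate analysis.** Relative value iteration (RVI) Q-learning (Abounadi et al., 2001) is a stochastic Krasnosel'skii–Mann iteration. The noiseless residual rate is due to Cominetti et al. (2014), and Bravo and Cominetti (2024) treated noise.

The closest work is Kar et al. (2026a). They prove an error bound for weakly communicating MDPs and apply it over blocks of total stepsize about $\kappa^2$. We use the same block structure, and remove a factor $\kappa^4$ from their mean-square residual bound. Their additional gap-dependent $O(1/T)$ policy bound is not comparable with ours.

Kar et al. (2026b) obtain the $\kappa$-free rate $\widetilde O(T^{-1/6})$ and ask whether another stepsize does better. Theorem 4.3 shows that one does, for rewards of the form $r(s,a)$.

**Other algorithms.** For unichain MDPs, Chen et al. (2026b) estimate the Q-function by a nested-loop method with $\widetilde O(t_{\rm avg}^4\varepsilon^{-2})$ samples per pair. Variance reduction gives $\widetilde O(t_{\rm avg}^3\varepsilon^{-2})$, which is minimax in the averaging time $t_{\rm avg}=O(K)$. Theorem 4.2 shows that lazy Q-learning cannot match either rate, while Theorem 5.1 refines the second and extends it beyond unichain MDPs. For policy learning alone, model-based and batched methods attain the optimal $\widetilde O(H\varepsilon^{-2})$ (Zurek and Chen, 2024, 2026).

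*Table 1. Samples per state–action pair, up to logarithms. WC means weakly communicating. The parameters are defined in Section 2.*

| Algorithm | Assumption | Q-function | Policy | Origin |
|---|---|---|---|---|
| Lazy | Reachability | $2^{6K}\varepsilon^{-2}$ | $2^{6K}\varepsilon^{-2}$ | Chen et al. (2026a) |
| Lazy | Reachability | $K^5\varepsilon^{-2}$, tight | $K^4\varepsilon^{-2}$, tight | **Theorems 4.1, 4.2** |
| RVI | WC | $\kappa^8D^2\varepsilon^{-2}$ | $\kappa^6D^2\varepsilon^{-2}$ | residual bound of Kar et al. (2026a) |
| Lazy, RVI | WC | $\kappa^4H\varepsilon^{-2}$ | $\kappa^2H^2\varepsilon^{-2}+\kappa^4$ | **Theorem 4.1** |
| RVI | WC | | $\mathrm{poly}(D)\varepsilon^{-6}$ | Kar et al. (2026b) |
| Lazy, RVI | WC | | $D^4\varepsilon^{-4}$ | **Theorem 4.3** |
| Variance-reduced | Unichain | $t_{\rm avg}^3\varepsilon^{-2}$ | | Chen et al. (2026b) |
| Variance-reduced | WC | $\kappa^2H\varepsilon^{-2}+\kappa^3$ | | **Theorem 5.1** |

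## 2 Preliminaries

We consider a finite weakly communicating MDP with states $\mathcal S$, state–action pairs $\mathcal Z$, rewards $r\in[0,1]^{\mathcal Z}$ and transition matrix $P\in\mathbb R^{\mathcal Z\times\mathcal S}$. The available actions may depend on the state. Write $\|\cdot\|$ for the sup norm and $sp(x)=\max x-\min x$, and put
$$V_Q(s)=\max_aQ(s,a),\qquad \mathcal T_PQ=r+PV_Q .$$
The optimal gain $g^*$ is constant, and the set $\mathcal Q^*$ of solutions of $\mathcal T_PQ=Q+g^*$ is nonempty (Puterman, 1994). Define
$$\operatorname{dist}(Q)=\min_{Q^*\in\mathcal Q^*}sp(Q-Q^*),\qquad \operatorname{res}(Q)=sp(\mathcal T_PQ-Q).$$
Let $g^\pi$ be the gain of $\pi$ from its worst initial state. If $\pi$ is greedy for $Q$, then $g^\pi$ and $g^*$ both lie between the extreme entries of $\mathcal T_PQ-Q$. Hence $g^*-g^\pi\le\operatorname{res}(Q)$.

**Assumption 1 (Error bound).** The numbers $\kappa\ge H\ge1$ satisfy $sp(Q^*)\le H$ for all $Q^*\in\mathcal Q^*$, and $\operatorname{dist}(Q)\le\kappa\operatorname{res}(Q)$ for all $Q$.

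**Proposition 2.1.**

(i) *Reachability.* Suppose that, from every state and under every stationary deterministic policy, the first positive time at a state $s^\dagger$ has mean at most $K$. Then Assumption 1 holds with $\kappa=H=K+1$.

(ii) *Unichain.* Suppose that for every stationary $\pi$ there is $n\le t_{\rm avg}$ such that all rows of $\frac1n\sum_{i<n}P_\pi^i$ are within $1/4$ of the stationary law in total variation. Then Assumption 1 holds with $\kappa=H=t_{\rm avg}+1$.

(iii) *General case.* Let $D$ bound both the diameter of the closed communicating class and the expected time to enter it under any stationary deterministic policy. Then $sp(Q)\le(3D+1)(1+\operatorname{res}(Q))$ for all $Q$.

In cases (i) and (ii), $Q^*$ is unique up to constants, so $\operatorname{dist}(Q)=sp(Q-Q^*)$. In general one can take $H=3D+1$, and Kar et al. (2026a) prove that a finite $\kappa$ exists.

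**Conventions.** For a horizon $T\ge2$ and $\xi\in(0,1)$, let
$$L=C_*\log(|\mathcal Z|T/\xi),$$
where $C_*$ is a sufficiently large universal constant. The constants $c,C$, and those hidden in $\lesssim$, are universal and independent of $C_*$. "With high probability" (w.h.p.) means with probability at least $1-(|\mathcal Z|T)^Ce^{-L}$, which is at least $1-\xi$.

## 3 Asymptotic Regularity via Time Change

### 3.1 Lazy Transformation and Truncation

Let $P_{\rm stay}$ send each pair $(s,a)$ to $s$, and let $\overline P=(P_{\rm stay}+P)/2$. Let $\widehat P_k$ be the zero–one matrix of fresh independent transitions from $P$, one per pair. We study
$$Q_{k+1}=(1-\lambda)Q_k+\lambda\,(r+P_{k+1}V_{Q_k}),\qquad Q_0=0,\tag{3.1}$$
in three variants.

- *Explicit lazy:* $P_k$ records one independent transition per pair from $\overline P$.
- *Implicit lazy:* $P_k=(P_{\rm stay}+\widehat P_k)/2$.
- *Plain:* $P_k=\widehat P_k$. Up to additive constants, this is RVI Q-learning.

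The first two are Algorithms 1 and 2 of Chen et al. (2026a), and return $Q_T^{\rm corr}=Q_T-\frac12P_{\rm stay}V_{Q_T}$. In the plain variant, set $Q_T^{\rm corr}=Q_T$. The policy $\pi_T$ is greedy for $Q_T$, or equivalently for $Q_T^{\rm corr}$. The next lemma restates their lazy correspondence in terms of residuals.

**Lemma 3.1.** The map $Q\mapsto Q^{\rm corr}=Q-\frac12P_{\rm stay}V_Q$ is a bijection, and it and its inverse are 2-Lipschitz in span. Moreover $\mathcal T_{\overline P}Q-Q=\mathcal T_PQ^{\rm corr}-Q^{\rm corr}$. In particular, $\overline P$ satisfies Assumption 1 with $(2\kappa,2H)$.

It therefore suffices to analyze (3.1) for arbitrary i.i.d. stochastic matrices $P_k$. In this section and in Appendices B and C, $P$ denotes their mean.

For the analysis only, we truncate the values. Span truncation also appears in Fruit et al. (2018). We truncate from below in order to keep convexity:
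$$\widetilde V(x)(s)=\max\{V_x(s),\ \max x-3H\},\qquad R(x)=r-g^*+P\widetilde V(x)-x,$$
$$G_k(x)=(1-\lambda)x+\lambda\,(r-g^*+P_k\widetilde V(x)),\qquad x_{k+1}=G_{k+1}(x_k).$$
Each $G_k$ is monotone, is convex in every output coordinate, and commutes with adding constants. Hence it is nonexpansive in $\|\cdot\|$ and in span. It preserves $\mathcal X=\{x:sp(x)\le4H\}$. When $x_0=0$, the sequence $x_k$ agrees with (3.1) up to constants for as long as $sp(x_k)\le3H$.

### 3.2 The Regularity Principle

**Theorem 3.2.** Let $1\le H\le T$. Let $x_0,x^*\in\mathcal X$ be deterministic with $R(x^*)=0$, and put $M=sp(x_0-x^*)$. Let $t\le T$ and $u=\sqrt{\lambda t/L^3}$, and suppose $u\ge1$ and $\lambda u^2L^6\le1$. Set
$$\nu=H\sqrt\lambda,\qquad \delta=\sqrt{\lambda H}+\nu/\sqrt u+L^3\lambda uH .$$
Then w.h.p.
$$\|R(x_t)\|\lesssim M/u+L^3\nu,\tag{3.2}$$
$$\|x_{t+m}-x_t\|\lesssim(1+\lambda m)(M/u+L^3\delta)+L^3\nu\qquad(0\le\lambda m\le u).\tag{3.3}$$

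No error bound is assumed here. The noise term in (3.2) does not grow with the elapsed time $\lambda t$. Inequality (3.3) adds that, over longer windows, the effective noise level drops from $\nu$ to $\delta$.

The proof, in Appendix B, inserts or deletes iterations at random. The samples are i.i.d., so in law this only shifts time. By Jensen's inequality, the edited iteration dominates one that uses the original samples with a faster or slower clock. Comparing the two shows that the trajectory is almost convex in time at every scale. An almost convex path that moves slowly over long windows must also move slowly over short ones.

## 4 Synchronous Q-learning

**Theorem 4.1 (Sample Complexity).** Suppose Assumption 1 holds and $T\ge16L^{15}\kappa^4$. Run any variant of (3.1) with $\lambda=4L^6\kappa^2/T$. With probability at least $1-\xi$,
$$\operatorname{dist}(Q_T^{\rm corr})\lesssim L^7\sqrt{\frac{\kappa^4H}{T}}+L^{14}\frac{\kappa^4H}{T},\qquad g^*-g^{\pi_T}\le\operatorname{res}(Q_T^{\rm corr})\lesssim L^6\frac{\kappa H}{\sqrt T}.$$
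In particular, under reachability and for $\varepsilon\in(0,1]$:

- $T\ge CL^{15}K^5\varepsilon^{-2}$ gives $sp(Q_T^{\rm corr}-Q^*)\le\varepsilon$;
- $T\ge CL^{15}K^4\varepsilon^{-2}$ gives $g^*-g^{\pi_T}\le\varepsilon$.

Taking $\xi=T^{-2}$ gives the same bounds in expectation.

**Theorem 4.2 (Matching Lower Bounds).** There is a universal integer $K_0$ with the following property. Fix integers $K\ge K_0$ and $T\ge K_0^{12}$, any $\lambda\in(0,1]$, and either lazy variant. Each of the following holds on some MDP with at most $K$ states, at most two actions per state, and reachability parameter at most $K$:
$$\mathbb E\,sp(Q_T^{\rm corr}-Q^*)\ge c\min\Big\{1,\frac{K^{5/2}}{\sqrt T}\Big\},\qquad \mathbb E[g^*-g^{\pi_T}]\ge c\min\Big\{K^{-4},\frac{K^2}{\sqrt T}\Big\}.$$

Thus $K^5\varepsilon^{-2}$ is tight for $\varepsilon<c$, and $K^4\varepsilon^{-2}$ is tight for $\varepsilon<cK^{-4}$. A cycle of length $K$ forces $\lambda T\gtrsim K^2$. Overestimation then costs $K^{3/2}\sqrt\lambda$ in the Q-function, and fluctuations cost $K\sqrt\lambda$ in the policy.

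**Theorem 4.3 (A Rate Free of $\kappa$).** In any weakly communicating MDP, run any variant of (3.1) with $\lambda=(L^3T)^{-1/2}$. With probability at least $1-\xi$,
$$g^*-g^{\pi_T}\lesssim L^3(1+D)\,T^{-1/4}.$$

Theorems 4.1 and 4.3 are proved in Appendix C, and Theorem 4.2 in Appendix D.

## 5 Variance-Reduced Q-learning

Changing the algorithm avoids Theorem 4.2. The following scheme is a variant of the targeted method of Chen et al. (2026b), with the recentering of Wainwright (2019). Only the bound is new.

In this section, $L=C_*\log(2|\mathcal Z|\kappa/(\varepsilon\xi))$, $\beta=8\kappa/(1+8\kappa)$ and $\lambda=(L\kappa)^{-2}$. Start from $\bar Q=0$ and repeat the following steps $\lceil\log_2(2H/\varepsilon)\rceil$ times.

1. Estimate $PV_{\bar Q}$ by an average $w$ of $N=\lceil L^2\kappa^2H\varepsilon^{-2}\rceil$ samples per pair.
2. From $x_0=\bar Q$, run $n=\lceil L^3\kappa^3\rceil$ steps of
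$$x_{k+1}=(1-\lambda)x_k+\lambda\big[(1-\beta)\bar Q+\beta\big(r+w+\widehat P_{k+1}(V_{x_k}-V_{\bar Q})\big)\big].$$
3. Set $\bar Q=x_n$.

**Theorem 5.1.** Under Assumption 1 and for $\varepsilon\in(0,1]$, the output satisfies $\operatorname{dist}(\bar Q)\le\varepsilon$ with probability at least $1-\xi$. The method uses $\widetilde O(\kappa^2H\varepsilon^{-2}+\kappa^3)$ samples per pair.

By Proposition 2.1(ii), this is at most $\widetilde O(t_{\rm avg}^3\varepsilon^{-2})$. The proof is in Appendix E.

## 6 Conclusion and Future Work

We determined the dependence of synchronous lazy Q-learning on the hitting time, and removed the reachability assumption. We have not optimized the logarithmic factors, which are larger than those of Chen et al. (2026a). The lower bounds cover constant stepsizes only. We do not treat the single-trajectory setting, because the time-change argument uses i.i.d. update maps.

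# Appendices

## A Notation and Basic Properties

Inequalities, squares and absolute values of vectors are entrywise. The filtration $\mathcal F_k$ contains all samples up to time $k$, and $\mathbb E_k=\mathbb E[\cdot\mid\mathcal F_k]$. We use Freedman's (1975) inequality in the following form. If $X_i$ are martingale differences with $|X_i|\le1/\gamma$, then with probability at least $1-2e^{-L}$,
$$\Big|\sum X_i\Big|\le\gamma\sum\mathbb E_{i-1}X_i^2+L/\gamma.\tag{A.1}$$

In Appendices B and C we have $H\le T$ and $1/\lambda\le T$. After subtracting a constant from the initial point, all random quantities are surely bounded by a fixed power of $T$. We use three facts without comment.

- Polynomially many w.h.p. events hold simultaneously w.h.p.
- Suppose $X\le b$ w.h.p., where $b\ge0$ is deterministic. Then $\mathbb EX\le b+T^{-2}$. By Markov's inequality, any given conditional expectation of $X$ is at most $b+T^{-2}$ w.h.p.
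- By the Markov property, a statement proved for every deterministic start in $\mathcal X$ can be applied from any time.

**Proof of Proposition 2.1.** Let $\rho=\mathcal T_PQ-Q-g^*$, so that $\min\rho\le0\le\max\rho$. Fix any $Q^*\in\mathcal Q^*$, and put $x=Q-Q^*$ and $v=V_Q-V_{Q^*}$. Each $v(s)$ lies between the extreme values of $x(s,\cdot)$. Hence $v=\Pi x$ for the matrix $\Pi$ of some randomized stationary policy $\pi$, and
$$x=Pv-\rho,\qquad v=P_\pi v-\Pi\rho.$$

In case (i), the largest expected hitting time is attained by a deterministic policy, so the bound $K$ applies to $\pi$. Optional stopping gives $v(s)-v(s^\dagger)\in[-K\max\rho,-K\min\rho]$. Thus $sp(v)\le K\,sp(\rho)$.

In case (ii), let $A=\frac1n\sum_{i<n}P_\pi^i$. Then $sp(Av)\le sp(v)/2$ and $sp(v-Av)\le n\,sp(\rho)/2$. Thus $sp(v)\le t_{\rm avg}\,sp(\rho)$.

In both cases $sp(x)\le sp(v)+sp(\rho)$, which gives $\kappa$ and uniqueness. Taking $Q=0$ gives $H$.

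For (iii), put $b=1+\operatorname{res}(Q)$. Then $PV_Q(s,a)\le V_Q(s)+b$ for every action, and $PV_Q(s,a)\ge V_Q(s)-b$ for greedy actions. By optional stopping, $V_Q$ varies by at most $bD$ on the communicating class. Every other value is within $bD$ of that range. Hence $sp(Q)\le sp(V_Q)+b\le(3D+1)b$. ∎

**Proof of Lemma 3.1.** We have $V_{Q^{\rm corr}}=V_Q/2$. This gives the residual identity, and shows that the inverse map is $Q\mapsto Q+P_{\rm stay}V_Q$. The Lipschitz bounds follow because $Q\mapsto V_Q$ is nonexpansive in span. ∎

## B Technical Results in Section 3

Assume the hypotheses of Theorem 3.2, and put $\vartheta=L^2u\sqrt\lambda$. Then
$$\vartheta\le1/L,\qquad L\vartheta\nu\le\delta\le3\nu,\qquad \lambda(1+\lambda n)L\lesssim\vartheta^2\quad(n\le2t).$$
Each coordinate of $\widetilde V(x)$ is a maximum of terms $x(z)$ and $x(z)-3H$. Selecting a maximizer by a fixed rule gives a stochastic matrix $\Pi(x)$ with
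$$\widetilde V(x)\le\Pi(x)x,\qquad \Pi(x)(y-x)\le\widetilde V(y)-\widetilde V(x)\le\Pi(y)(y-x).\tag{B.1}$$

### B.1 Noise along Arbitrary Policy Sequences

Fix $\lambda'\in[\lambda/2,2\lambda]$ and $n\le2t$, and write $\ell=1+\lambda n$. For stochastic matrices $\Pi_k\in\mathbb R^{\mathcal S\times\mathcal Z}$ and vectors $f_k$, define
$$A_k=(1-\lambda')I+\lambda'P\Pi_k,\qquad U_{a,b}=A_{b-1}\cdots A_a,\qquad \mathsf U[f]=\lambda'\sum_{k<n}U_{k+1,n}f_k.$$
As in Bravo and Cominetti (2024), we use the filtered sequence $\bar f_0=0$, $\bar f_{k+1}=(1-\lambda')\bar f_k+\lambda'f_k$. Induction on $n$ gives
$$\mathsf U[f]=\bar f_n+\mathsf U[P\Pi\bar f].\tag{B.2}$$
Consequently
$$\|\mathsf U[f]\|\le\langle f\rangle:=\max_{k\le n}\|\bar f_k\|+\lambda'\sum_{k<n}\|\bar f_k\|\le2\lambda'\sum_{k<n}\|f_k\|.$$

Let $v_k$ be $\mathcal F_k$-measurable, and put $\zeta_k=(P_{k+1}-P)v_k$ and $\sigma_k^2=Pv_k^2-(Pv_k)^2$. By Jensen's inequality, $\mathbb E_k\zeta_k^2\le\sigma_k^2$. Consider a recursion
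$$d_{k+1}=(1-\lambda')d_k+\lambda'(Pv_k+\omega\zeta_k+f_k),\qquad\omega\in[0,1].\tag{B.3}$$
The next lemma is a total-variance bound in the spirit of Azar et al. (2013). It holds uniformly over policy sequences.

**Lemma B.1.** W.h.p. the following holds for all $B,F\in[T^{-C},T^C]$ and all sequences $\Pi_k$. Suppose $\|d_k\|,\|v_k\|\le B$ and $\langle f\rangle\le F$. Suppose also that $v_k\ge\Pi_kd_k$ for all $k<n$, or that $v_k\le\Pi_kd_k$ for all $k<n$. Then
$$\|\mathsf U[\sigma^2]\|\lesssim B(B+F),\qquad\|\mathsf U[\zeta]\|\lesssim\sqrt{\lambda\ell L\,B(B+F)}.$$

*Proof.* Apply (A.1), with parameter $\gamma/\lambda'$, to the filter of $\zeta_k1\{\|v_k\|\le1/(2\gamma)\}$. Take a union bound over coordinates, times, and dyadic $\gamma$ in a polynomial range. W.h.p., for each such $\gamma\le1/(2B)$,
$$|\bar\zeta_k|\le\gamma\,\overline{\sigma^2}_k+\lambda'L/\gamma .$$
This event does not involve $\Pi$. By (B.2),
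$$|\mathsf U[\zeta]|\le|\bar\zeta_n|+\mathsf U[P\Pi|\bar\zeta|]\le\gamma\,\mathsf U[\sigma^2]+C\lambda\ell L/\gamma.\tag{B.4}$$

By symmetry, assume $v_k\ge\Pi_kd_k$. Subtract $B$ from $d_k$ and $v_k$, so that both lie in $[-2B,0]$. This leaves (B.3), $\zeta$ and $\sigma^2$ unchanged. The sequence $a_k=d_k-\omega\bar\zeta_k-\bar f_k$ obeys $a_{k+1}=(1-\lambda')a_k+\lambda'Pv_k$, so it also lies in $[-2B,0]$. Convexity of the square gives
$$a_{k+1}^2\le(1-\lambda')a_k^2+\lambda'(Pv_k^2-\sigma_k^2),$$
$$v_k^2\le\Pi_kd_k^2\le\Pi_ka_k^2+4B\,\Pi_k(|\bar\zeta_k|+|\bar f_k|).$$
Iterating and using (B.4), we get
$$\mathsf U[\sigma^2]\le4B^2+4B\big(\gamma\,\mathsf U[\sigma^2]+C\lambda\ell L/\gamma+F\big).$$
A dyadic $\gamma\in(\frac1{16B},\frac1{8B}]$ proves the first claim. For the second, use (B.4) with $\gamma\asymp\sqrt{\lambda\ell L/(B(B+F))}$. ∎

**Corollary B.2.** Suppose $\Pi_kd_k\le v_k\le\Pi_k'd_k$ for stochastic $\Pi_k,\Pi'_k$, and $\langle f\rangle\le F$ with $F\ge T^{-C}$. Then w.h.p.
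$$d_n\ge U_{0,n}d_0+\mathsf U[f]-C\vartheta(\|d_0\|+F).$$

*Proof.* We have $d_n\ge U_{0,n}d_0+\mathsf U[f]+\omega\mathsf U[\zeta]$, and the reverse inequality holds with $\Pi'$. Let $B=\max\{F,\max_{k\le n}\|d_k\|\}$. Lemma B.1 bounds both noise terms by $C\vartheta B$, at every horizon up to $n$. Hence $B\le\|d_0\|+F+C\vartheta B$, which gives $B\le2(\|d_0\|+F)$. ∎

### B.2 Concentration of the Iterates

From now on, $\Pi_k=\Pi(x_k)$, $R_k=R(x_k)$ and $W_k=(P_{k+1}-P)\widetilde V(x_k)$. Thus $x_{k+1}=x_k+\lambda(R_k+W_k)$. By Azuma's inequality, w.h.p.
$$\|\overline W_k\|\lesssim\nu\sqrt L,\qquad\Big\|\lambda\sum_{a\le k<b}W_k\Big\|\lesssim\nu\sqrt L\quad\text{whenever }\lambda(b-a)\le2.\tag{B.5}$$
Let $z_0=x_0$ and $z_{k+1}=z_k+\lambda R(z_k)$ be the noiseless iteration. Put $e(\ell)=L(\nu+\delta\sqrt\ell)$.

**Lemma B.3.** Let $x_0\in\mathcal X$ be deterministic, $n\le2t$, $\ell=1+\lambda n$ and $\lambda'=\lambda$. Then (a)–(c) hold w.h.p., and (d) holds.

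(a) $\|\mathsf U[W]\|\lesssim\sqrt\ell\,e(\ell)$.

(b) $\|x_n-\mathbb Ex_n\|\lesssim e(\ell)$.

(c) $\|x_n-z_n\|\lesssim\sqrt\ell\,e(\ell)$.

(d) $\|\mathbb Ex_{k+n}-\mathbb Ex_k\|\le\lambda n\|R_0\|+C\sqrt\ell\,e(\ell)$ for every $k$.

*Proof.* (a) Let $c_k=\max x_k$, $d_k=x_k-c_k$ and $v_k=\widetilde V(x_k)-c_k\le\Pi_kd_k$. Then (B.3) holds with $\omega=1$, $\zeta=W$ and $f_k=r-g^*-(c_{k+1}-c_k)/\lambda$.

In one step, $\max x_k$ rises by at most $\lambda$ and $\min x_k$ falls by at most $\lambda$. Hence $\sum_{k<n}|c_{k+1}-c_k|\le3\lambda n+4H$. Lemma B.1 with $B=4H$ and $F\asymp H+\ell$ gives (a), and also
$$\|\mathsf U[\sigma^2]\|\lesssim H(H+\ell).\tag{B.6}$$

(b) We use an Efron–Stein argument (compare Boucheron et al., 2005). Let $x^{(k)}$ be the trajectory in which $P_{k+1}$ is replaced by an independent copy $P'_{k+1}$. Put $\Delta_k=(P_{k+1}-P'_{k+1})\widetilde V(x_k)$, so that $\|\Delta_k\|\le3H$. Apply Corollary B.2 to $x^{(k)}-x$ from time $k+1$, with $f=0$ and $F=\lambda H$. This gives
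$$x_n-x_n^{(k)}\le\lambda U_{k+1,n}\Delta_k+C\vartheta\lambda H.$$

Since $\mathbb E_k\Delta_k^2\le2\sigma_k^2$, inequality (A.1) gives $\overline{\Delta^2}_k\le4\overline{\sigma^2}_k+9H^2\lambda L$. By (B.2) and (B.6),
$$\mathsf U[\Delta^2]\lesssim H(H+\ell)+\ell\lambda LH^2 .$$
Fix a coordinate and let $Y_k=(x_n-x_n^{(k)})_+^2$. On a w.h.p. event $\mathcal E$,
$$\sum_kY_k\le2\lambda\,\mathsf U[\Delta^2]+C\ell\vartheta^2\nu^2\le s^2:=C(\nu^2+\ell\delta^2).$$

The martingale $\mathbb E_kx_n$ has increments at most $3\lambda H\le s$. Its conditional variances are at most $\mathbb E_kY_k$. The dual form of Doob's inequality states that $\|\sum\mathbb E_kX_k\|_{L^q}\le q\|\sum X_k\|_{L^q}$ for $X_k\ge0$ and $q\ge1$. Taking $q=L$ gives $\sum\mathbb E_k[Y_k1_{\mathcal E}]\lesssim Ls^2$ w.h.p. By Markov's inequality, the contribution of $\mathcal E^c$ is at most $s^2$ w.h.p. Now (A.1) with $\gamma=1/s$ proves (b).

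(c) By (B.1), $x_n-z_n\le\mathsf U[W]$. Jensen's inequality and monotonicity give $\mathbb Ex_n\ge z_n$. Apply (a) and (b).

(d) The map $\Psi=G_{n+k}\circ\dots\circ G_{n+1}$ is nonexpansive. It sends $x_n$ to $x_{n+k}$, and $\Psi(x_0)$ has the law of $x_k$. So the left side is at most $\mathbb E\|x_n-x_0\|$. Nonexpansiveness gives $\|z_n-z_0\|\le\lambda n\|R_0\|$, and (c) finishes the proof. ∎

Let $x_k^*$ be the trajectory started at $x^*$ and driven by the same samples. Parts (b) and (d), together with $\nu\le\delta\sqrt u$, give w.h.p.
$$\|x^*_{b+m}-x^*_b\|\lesssim L^{5/2}u\delta\qquad(b+m\le2t,\ \ 0\le\lambda m\le2u).\tag{B.7}$$

### B.3 The Time-Change Inequality

Let $J$ be the largest integer with $2^J\le Lu$, so $J\le\log_2T$. For $0\le j\le J$, set
$$n_j=4^j\lceil1/\lambda\rceil,\qquad m_j=2^j\lceil1/(\lambda L)\rceil,\qquad h_j=\lambda m_j,\qquad e_j=L(\nu+2^j\delta).$$
Then $\lambda n_j\asymp4^j$, $h_j\in[2^j/L,2^{j+1}/L]$, $h_J\in[u/2,2u]$ and $n_J\le2t/L$. Define the averaged residuals
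$$R_b^{(0)}=R_b,\qquad R_b^{(j)}=\frac1{n_j}\sum_{b-n_j\le k<b}U_{k+1,b}R_k\quad(j\ge1),$$
where $U$ is formed with $\lambda'=\lambda$.

**Lemma B.4.** Let $2n_J\le b\le2t-2n_J$ and $\mu_i=\max_{|b'-b|\le n_J}\|R^{(i)}_{b'}\|$. W.h.p., for all $j\le J$ and both signs,
$$x_{b\pm m_j}\ge x_b\pm h_jR_b^{(j)}-h_j\epsilon_j,$$
where
$$\epsilon_j=C\Big[\frac1L\sum_{i\le j}2^{i-j}\mu_i+\vartheta\mu_0+L^2(\delta+2^{-j}\nu)\Big].$$

*Proof.* First let $j=0$. By (B.5), the iterates move by at most $h_0\mu_0+C\nu\sqrt L$ within $m_0$ steps of $b$. Since $R$ is 2-Lipschitz,
$$x_{b\pm m_0}-x_b=\pm h_0R_b+O(h_0^2\mu_0+\nu\sqrt L),$$
which is enough.

Now let $j\ge1$. Write $n=n_j$, $m=\pm m_j$, $h=h_j$ and $\eta=m/n$, so that $|\eta|\le2^{1-j}/L$. Relabel time $b-n$ as $0$. Define $y_0=x_0$ and $y_{k+1}=G^\eta_{k+1}(y_k)$, where
$$G_k^\eta=\begin{cases}(1-|\eta|)G_k+|\eta|I,&\eta<0,\\ (I+\eta\lambda R)\circ G_k,&\eta>0.\end{cases}$$
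These maps are convex and monotone, and they preserve $\mathcal X$.

**Step 1: comparing $y_n$ with $x_{n+m}$.** At each of the $n$ steps, toss an independent coin with success probability $|\eta|$. On success, delete that step if $\eta<0$, and follow it by a fresh copy of $G$ if $\eta>0$. Let $\hat x$ be the endpoint of this edited iteration.

Averaging one edited step over its coin and fresh sample gives $G_k^\eta$. By Jensen's inequality, monotonicity and induction,
$$y_n\le\mathbb E[\hat x\mid P_1,\dots,P_n].$$

Given the coins, $\hat x$ has the law of $x_N$, where $N=n\pm\mathrm{Bin}(n,|\eta|)$. By Bernstein's inequality, w.h.p.
$$\lambda|N-n-m|\lesssim\sqrt{\lambda hL}+\lambda L\lesssim hL\sqrt\lambda,$$
so $\lambda|N-n-m|\le\min\{1,\vartheta h\}$. Lemma B.3(b) and (d) then give, w.h.p.,
$$\hat x\le\mathbb Ex_{n+m}+Ce_j+\vartheta h\|R_0\|.$$
The right side is deterministic given $x_0$. Take the conditional expectation and apply Lemma B.3(b) again:
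$$x_{n+m}\ge y_n-C(e_j+\vartheta h\mu_0).\tag{B.8}$$

**Step 2: linearizing $y-x$.** Put $\lambda'=(1+\eta)\lambda$, $d_k=y_k-x_k$ and $v_k=\widetilde V(y_k)-\widetilde V(x_k)$. Then (B.3) holds with
$$\omega=1,\quad\lambda'f_k=\eta\lambda(R_k+W_k)\qquad\text{if }\eta<0,$$
$$\omega=\lambda/\lambda',\quad\lambda'f_k=\eta\lambda\big(R_k+O(\lambda H)\big)\qquad\text{if }\eta>0.$$
The $O(\lambda H)$ term is $R(G_{k+1}(y_k))-R(y_k)$. By (B.5), $\langle f\rangle\lesssim h(\mu_0+\nu\sqrt L)$.

Write $U^\eta$ for the products formed with this $\lambda'$ and with $\Pi_k=\Pi(x_k)$. For an interval $I=[a',b')$, put
$$\Sigma_I^\eta[\phi]=\lambda\sum_{k\in I}U^\eta_{k+1,b'}\phi_k,$$
and omit $I$ when $I=[0,n)$. Both $\lambda H$ and $\vartheta\nu\sqrt L$ are at most $\delta$. So Corollary B.2 gives
$$y_n\ge x_n+\eta\Sigma^\eta[R]-|\eta|\,\|\Sigma^\eta[W]\|-C(e_j+\vartheta h\mu_0).\tag{B.9}$$

**Step 3: restoring the original clock.** The matrix $U^\eta_{a',b'}$ is the mean of a product in which each factor $P\Pi_k$ is included independently with probability $\lambda'$. The relative entropy of $\mathrm{Ber}(\lambda')$ with respect to $\mathrm{Ber}(\lambda)$ is at most $2\eta^2\lambda$. Pinsker's inequality therefore gives
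$$\|U^\eta_{a',b'}-U^0_{a',b'}\|_{\infty\to\infty}\le2|\eta|\sqrt{\lambda(b'-a')}.\tag{B.10}$$

Split $[0,n)$ repeatedly into quarters, and say that an interval of length $n_i$ has level $i$. Put $E_I=\|\Sigma_I^\eta[\phi]-\Sigma_I^0[\phi]\|$. Suppose $I=[a',b')$ has level $i\ge1$, and its quarters $I_q$ end at $b_q$. Then $\Sigma_I^\eta=\sum_qU^\eta_{b_q,b'}\Sigma^\eta_{I_q}$, so by (B.10),
$$E_I\le\sum_qE_{I_q}+C|\eta|2^i\max_q\|\Sigma^0_{I_q}[\phi]\|.$$

At level 0, let $\Phi_k=\lambda\sum_{a'\le i<k}\phi_i$. Summation by parts gives
$$\Sigma_I^\eta[\phi]=\Phi_{b'}+\lambda'\sum_{k\in I}U^\eta_{k+1,b'}(P\Pi_k-\mathrm{Id})\Phi_k .$$
Hence $E_I\lesssim|\eta|\max_k\|\Phi_k\|$. Summing over all levels,
$$E_{[0,n)}\lesssim|\eta|4^j\Big(\max_{\text{level }0}\max_k\|\Phi_k\|+\sum_{i<j}2^{-i}\max_{I\text{ of level }i}\|\Sigma_I^0[\phi]\|\Big).$$

For $\phi=R$, we have $\eta\Sigma^0[R]=\pm hR_n^{(j)}$ and $\eta^24^j\lesssim h2^{-j}/L$. Therefore
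$$\|\eta\Sigma^\eta[R]\mp hR_n^{(j)}\|\lesssim\frac hL\sum_{i<j}2^{i-j}\mu_i.$$
For $\phi=W$, Lemma B.3(a) gives $\|\Sigma^0_I[W]\|\lesssim2^ie_i$ at level $i$. Together with (B.5), this gives
$$|\eta|\,\|\Sigma^\eta[W]\|\lesssim e_j/L+(j+1)e_j/L^2\lesssim e_j.$$
Insert these two bounds into (B.9) and use (B.8). Since $e_j/h\le L^2(\delta+2^{-j}\nu)$, the lemma follows. ∎

### B.4 Proof of Theorem 3.2

**Step 1: from long windows to short windows.** Let $S_j^\pm(b)=\pm(x_{b\pm m_j}-x_b)/h_j$ be the forward and backward difference quotients. Shift $x^*$ so that $\|x_0-x^*\|=M/2$. By nonexpansiveness and (B.7),
$$\|S_J^\pm(b)\|\le\Gamma:=C(M/u+L^{5/2}\delta).$$

In this step, take the maxima that define $\mu_i$ and $\epsilon_j$ over $|b'-b|\le2n_J$. This covers every use of Lemma B.4 below. That lemma says
$$S_j^-(b)-\epsilon_j\le R_b^{(j)}\le S_j^+(b)+\epsilon_j.$$
Since $S_j^+(b)=S_j^-(b+m_j)$, it follows that $S_j^+(b)\le S_j^+(b+m_j)+2\epsilon_j$. The average of these two quotients is $S_{j+1}^+(b)$. Arguing symmetrically for $S^-$, we obtain
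$$S_j^+(b)\le S_{j+1}^+(b)+\epsilon_j,\qquad S_j^-(b)\ge S^-_{j+1}(b)-\epsilon_j.$$
Iterate up to level $J$, and use $S_j^+(b)=S_j^-(b+m_j)$ once more. This gives
$$\max\{\|R_b^{(j)}\|,\|S_j^+(b)\|\}\le\Gamma+2\sum_{i=j}^J\epsilon_i.\tag{B.11}$$

**Step 2: closing the recursion.** Define
$$w_j=M/u+L^3(\delta+2^{-j}\nu),\qquad\Theta_p=\max\big\{\|R_b^{(j)}\|/w_j:\ j\le J,\ |b-t|\le2pn_J\big\}.$$
Direct summation gives $\sum_{i=j}^J\sum_{k\le i}2^{k-i}w_k\lesssim(J+1)w_j$. Also $\vartheta w_0\lesssim w_j/L$, because $\vartheta\le1/L$ and $L\vartheta\nu\le\delta$. So for $|b-t|\le2pn_J$, the right side of (B.11) is at most
$$C\Big(1+\frac{J+1}L\Theta_{p+1}\Big)w_j\le\big(C+\tfrac12\Theta_{p+1}\big)w_j.$$
The last inequality holds because $C_*$ is large.

Thus $\Theta_p\le C+\Theta_{p+1}/2$ for $p\le\log_2T+3$. All these windows lie in the range of Lemma B.4, since $n_J\le2t/L$. On $\mathcal X$ we have $\|R\|\le5H$, and $w_j\ge\lambda H$, so $\Theta_p\le5T$. Hence $\Theta_2\lesssim1$.

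**Step 3: conclusion.** We get $\|R_t\|\lesssim w_0$, which is (3.2). By (B.11), we also get $\|x_{b+m_j}-x_b\|\lesssim h_jw_j$ for $|b-t|\le2n_J$.

Write $m\le2m_J$ as a sum of at most two copies of each $m_j$, plus a remainder below $m_0$. The pieces $m_j$ contribute at most $C\lambda m(M/u+L^3\delta)+C(J+1)L^2\nu$. By (B.5), the remainder contributes $O(w_0)$. This proves (3.3). ∎

## C Upper Bounds, Proof of Theorems 4.1 and 4.3

### C.1 Auxiliary Lemma

The following is a discrete form of a classical resolvent–semigroup inequality, usually credited to Brezis.

**Lemma C.1.** Under Assumption 1, let $z_{k+1}=G(z_k)$, where $G(z)=(1-\lambda)z+\lambda(\mathcal T_Pz-g^*)$. If $\|z_k-z_0\|\le\epsilon$ for all $k\le n_\kappa:=\lceil\kappa/\lambda\rceil$, then $\operatorname{dist}(z_0)\le16\epsilon$.

*Proof.* By the contraction mapping theorem, some $y$ solves $y=z_0+\kappa(\mathcal T_Py-g^*-y)$. It satisfies
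$$(1+\lambda/\kappa)(z_{k+1}-y)=G(z_k)-G(y)+(\lambda/\kappa)(z_{k+1}-z_0).$$
Take norms and iterate. Since $(1+\lambda/\kappa)^{n_\kappa}\ge2$, we get $\|z_{n_\kappa}-y\|\le\frac12\|z_0-y\|+\epsilon$. Hence $\|z_0-y\|\le4\epsilon$. Finally,
$$\operatorname{dist}(z_0)\le sp(z_0-y)+\kappa\operatorname{res}(y)=2\,sp(z_0-y)\le16\epsilon.\qquad∎$$

### C.2 Proof of Theorem 4.1

Use Lemma 3.1 and rename $(2\kappa,2H)$ as $(\kappa,H)$. Then $\lambda=L^6\kappa^2/T$ and $\lambda\kappa^2\le L^{-9}$.

Split $[0,T]$ into at least $L/3$ epochs, each of length between $\lceil T/L\rceil$ and $2\lceil T/L\rceil$. For an epoch of length $t$ we have $u\in[L\kappa,2L\kappa]$, so Theorem 3.2 applies. Put
$$E=L^4\kappa\sqrt{\lambda H}+L^8\lambda\kappa^2H .$$
Then $E\asymp L^4\kappa\delta$ and $E\le2H/\sqrt L$. Consider an epoch that starts at $x_0$ with $M=\operatorname{dist}(x_0)\le H$, and let $x^*$ be a nearest solution.

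**Step 1: small displacement implies small distance.** Suppose $\operatorname{dist}(x_b)\le2H$. The noiseless iteration from $x_b$ then keeps span at most $3H$, so it is never truncated. Apply Lemma B.3(c) and Lemma C.1, noting that $\nu\sqrt\kappa\le\kappa\delta$. W.h.p., for all $b\le t$,
$$\operatorname{dist}(x_b)\le2H\ \Longrightarrow\ \operatorname{dist}(x_b)\lesssim\max_{m\le n_\kappa}\|x_{b+m}-x_b\|+L\kappa\delta.\tag{C.1}$$
The same implication holds for $x_b^*$.

**Step 2: truncation is inactive.** The quantity $\operatorname{dist}(x_b^*)$ starts at zero and changes by $O(\lambda H)$ per step. Induction with (C.1) and (B.7) gives $\operatorname{dist}(x_b^*)\le CE\le H$ for all $b\le t$. By nonexpansiveness, $\operatorname{dist}(x_b)\le2H$ and $sp(x_b)\le3H$ throughout the epoch.

**Step 3: progress over an epoch.** By (C.1) and (3.3),
$$\operatorname{dist}(x_t)\le C\kappa M/u+CE\le M/2+CE\le H.$$
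So the next epoch starts under the same hypothesis. The first epoch does too, because $\operatorname{dist}(0)\le H$.

**Step 4: putting the epochs together.** At both the start and the end of the last epoch, the distance is at most $2^{-L/4}H+CE\lesssim E$. Applying (3.2) to that epoch gives
$$\|R(x_T)\|\lesssim E/u+L^3\nu\lesssim L^3\nu .$$
Substituting $\lambda$ proves the two bounds. Proposition 2.1(i) gives the statement under reachability. ∎

### C.3 Proof of Theorem 4.3

Take $H=4(3D+1)$. By Proposition 2.1(iii) and Lemma 3.1, in each variant a residual of span at most 1 forces $sp(Q)\le H$. We may assume $T\ge L^{12}H^4$, since the claim is trivial otherwise.

Let $x_t^*$ start at a solution $x^*$. If $\lambda t\ge L^3$ and $t\le T$, Theorem 3.2 with $M=0$ gives $\|R(x_t^*)\|\lesssim L^3\nu$. If $\lambda t<L^3$, then (B.1), (B.2) and (B.5) give
$$\|R(x_t^*)\|\le2\|x_t^*-x^*\|\lesssim L^{7/2}\nu .$$
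Since $\nu\le L^{-15/4}$, both bounds are at most $1/2$.

Now suppose $sp(x_t^*)\le H$. Then $sp(x^*_{t+1})\le3H$, so $R(x_{t+1}^*)$ is the untruncated residual, and therefore $sp(x_{t+1}^*)\le H$. By induction and nonexpansiveness, the trajectory from $0$ has span at most $2H$ and is never truncated.

Finally, apply (3.2) at $t=T$, where $u=T^{1/4}L^{-9/4}$ and $M\le H$. It gives $\|R(x_T)\|\lesssim L^{9/4}HT^{-1/4}$. ∎

## D Lower Bounds, Proof of Theorem 4.2

Write $V_k=V_{Q_k}$, and let $\overline V^*$ be the optimal value function of the lazy MDP. By Lemma 3.1, $sp(Q_T^{\rm corr}-Q^*)\ge\frac12sp(V_T-\overline V^*)$.

### D.1 The Q-function

**Step 1: a cycle.** Take the deterministic cycle $s\to s+1$ on $\mathbb Z_K$, with one action per state. Let $\omega=e^{2\pi i/K}$ and $r(s)=\frac12+\frac12\operatorname{Re}\omega^s$. Up to constants,
$$\overline V^*(s)=\operatorname{Re}\frac{\omega^s}{1-\omega},\qquad(\mathbb EV_k-\overline V^*)(s)=-\operatorname{Re}\frac{\psi^k\omega^s}{1-\omega},\qquad\psi=1-\frac\lambda2(1-\omega).\tag{D.1}$$
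We have $|\psi|^2\ge1-2\pi^2\lambda/K^2$. By Jensen's inequality,
$$\mathbb E\,sp(V_T-\overline V^*)\gtrsim Ke^{-C\lambda T/K^2}.\tag{D.2}$$
This settles the case $\lambda T\le K^2$.

**Step 2: overestimation.** Let $\lambda T>K^2$. The mechanism here is the one found by Li et al. (2024) in the discounted case. Put $K'=\min\{K,2/\lambda\}$ and $p=1/(2K')$.

Take an absorbing state with reward 0, and a state $s$ with two identical actions. Each has reward 1 and absorption probability $1/K'$. The absorbing state keeps value 0, and $\overline V^*(s)=1/p$. At $s$,
$$Q_{k+1}(a)=(1-\lambda)Q_k(a)+\lambda(1+b_k(a)V_k),$$
where the $b_k(a)\in[0,1]$ are i.i.d. with mean $1-p$ and variance of order $p$.

Let $\Delta_k=(Q_k(1)-Q_k(2))/2$ and $\zeta_k=(b_k(1)-b_k(2))/2$. Then $V_k$ is the average of the two entries plus $|\Delta_k|$. Solving the recursion for the mean of that average gives
$$\mathbb EV_T-\frac1p\ge\lambda(1-p)\sum_{n<T}(1-\lambda p)^{T-1-n}\,\mathbb E|\Delta_n|-\frac{(1-\lambda p)^T}p.\tag{D.3}$$

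Since $V_k\ge Q_k(1)$, we have
$$V_k\ge\lambda\sum_{j<k}\ \prod_{j<i<k}\big(1-\lambda+\lambda b_i(1)\big).$$
The last $\lceil K'/\lambda\rceil$ terms sum to at most $2K'$, and their sum has mean at least $K'/2$. So $\mathbb E(V_k\wedge2K')^2\ge K'^2/4$ for $k\ge\lceil K'/\lambda\rceil$.

Fix $n\ge T/2$ and let $a_k=\lambda(1-\lambda)^{n-1-k}$. The martingale sum $\Delta_n=\sum_{k<n}a_k\zeta_kV_k$ has quadratic variation at least
$$Y=\sum_{k<n}a_k^2\zeta_k^2(V_k\wedge2K')^2 .$$
We have $\mathbb EY\gtrsim\lambda K'$ and $\mathbb EY^2\lesssim K'^4(\lambda^2p^2+\lambda^3p)\lesssim(\lambda K')^2$. By the Paley–Zygmund inequality, $Y\gtrsim\lambda K'$ with constant probability.

Burkholder's (1973) weak-type inequality states that $y\,\mathbb P(S>y)\le3\,\mathbb E|\Delta_n|$, where $S^2$ is the quadratic variation. Hence $\mathbb E|\Delta_n|\gtrsim\sqrt{\lambda K'}$. By (D.3),
$$\mathbb EV_T-1/p\ge c\min\{1,K^{3/2}\sqrt\lambda\}-2Ke^{-\lambda T/(2K)}.$$
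For $K\ge K_0$, the subtracted term is at most a constant times the bound in (D.2). So one of the two MDPs has expected error at least $c\min\{1,K^{3/2}\sqrt\lambda\}$. Since $\lambda>K^2/T$, the first bound follows.

### D.2 The Policy

It suffices to prove the bound $cK^2/\sqrt T$ when $T\ge K^{12}$. For smaller $T$, apply that bound with $\lfloor T^{1/12}\rfloor$ in place of $K$.

**Step 1: $\lambda T\le K^2$.** Take the cycle above with length $K-1$, and add a state $\star$. State $0$ moves to $\star$ with probability $\rho=c_1K^{-3}$, where $c_1$ is a small constant. At $\star$, action 1 leads to a cycle state $i$ and action 2 leads to $i+1$. State $0$ is always reached within $K$ steps.

First consider the noiseless iteration with $\rho=0$. Let $\Delta_k=Q_k(\star,2)-Q_k(\star,1)$, and let $\Delta^*$ be the corresponding optimal difference. Put $q=1-(1-\lambda)^T\asymp\min\{1,\lambda T\}$. By (D.1),
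$$\Delta_T=q\Delta^*+\tfrac12\operatorname{Re}(\omega^iw),\qquad w=\lambda\sum_{k<T}(1-\lambda)^{T-1-k}\psi^k.$$
Since $|\psi^k-\psi^T|\lesssim\lambda(T-k)/K$, we have $|w-q\psi^T|\lesssim q/K$. So $|w|\ge c_0q$ for a universal $c_0\le1$.

Choose $i$ with $\operatorname{Re}(\omega^iw)\ge|w|/2$. Choose the rewards at $\star$ so that $\Delta^*=-c_0/8$. This is possible because $|\overline V^*(i+1)-\overline V^*(i)|\le1$. Then $\Delta_T\ge c_0q/8$.

Now restore $\rho$ and the noise.

- The reference iterates have span $O(K)$, so restoring $\rho$ changes $Q_T$ by $O(\lambda T\rho K)=O(c_1q)$.
- Surely $\|Q_k\|\le\lambda T$. By Azuma's inequality and (B.2), with probability at least $1/2$ the noise changes $Q_T$ by at most
$$C(1+\lambda T)\lambda T\sqrt{\lambda\log T}\lesssim qK^5\sqrt{\log T/T}.$$

For small $c_1$ and large $K_0$, action 2 is therefore greedy with probability at least $1/2$.

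The solution for $\rho=0$ has residual $O(\rho K)$ in the true MDP. By Proposition 2.1(i), it is within $O(\rho K^2)$ of the true solution. So action 2 has action gap at least $c_0/16$. The stationary probability of $\star$ is at least $\rho/K$. The loss in gain is the product of these two quantities, and is at least $cK^{-4}\ge cK^2/\sqrt T$.

**Step 2: $\lambda T>K^2$.** Let $c_2$ be a small constant. Set $p=1/K$ if $\lambda\le c_2K^{-2}$, and $p=1/4$ otherwise. Take three states $\star,+,-$.

- The states $+$ and $-$ have rewards $1$ and $0$. Each moves to $\star$ with probability $2p$, and otherwise stays.
- At $\star$, action 1 is a self-loop with reward $\frac12-\gamma$.
- At $\star$, action 2 has reward $\frac12$, and moves to $\star,+,-$ with probabilities $\frac12,\frac14,\frac14$.

The reachability parameter is at most $K$, and choosing action 1 loses $\gamma$. Let $W_k$ denote the sampling noise.

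We first show that $\Sigma:=\max_{k\le T}\|sp(Q_k)\|_{L^4}\lesssim1/p$.

- Suppose $p=1/K$. Every row of $\overline P$ gives mass at least $p$ to $\star$. Unrolling (3.1) and using Burkholder's $L^4$ inequality gives $\Sigma\le1+(1-p)\Sigma+C\sqrt\lambda\,\Sigma$. Hence $\Sigma\le2/p$.
- Suppose $p=1/4$. With constant probability, every row of $P_{k+1}$ gives mass at least $1/2$ to $\star$. In that case $sp(Q_{k+1})\le(1-\lambda/2)sp(Q_k)+\lambda$. In every case $sp(Q_{k+1})\le sp(Q_k)+\lambda$. Hence $\Sigma\le(1-c\lambda)\Sigma+\lambda$.

Let $\bar V_k=(V_k(+)+V_k(-))/2$, $Y_k=V_k(\star)-\bar V_k$ and $Y'_k=Q_k(\star,2)-\bar V_k\le Y_k$. Put $\zeta_k=W_k(\star,2)$ and $\zeta_k'=(W_k(+)+W_k(-))/2$. With $\Delta_k=Q_k(\star,2)-Q_k(\star,1)$,
$$\Delta_{k+1}=(1-\lambda)\Delta_k+\lambda(\gamma-Y_k/4+\zeta_k),$$
$$Y'_{k+1}=(1-\lambda)Y_k'+\lambda\big((\tfrac34-p)Y_k+\zeta_k-\zeta_k'\big).$$
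Use $Y_k\ge Y_k'$ in both recursions and unroll. This gives
$$\Delta_T\le\gamma+X,\qquad X=\sum_{k<T}(a_k\zeta_k+a_k'\zeta_k'),$$
with deterministic weights. For $j=T-1-k$, they satisfy
$$a_k=\lambda(1-\lambda)^j-a_k',\qquad0\le a_k'\le\tfrac14\lambda^2j(1-\lambda/4)^{j-1}.$$
Thus $\sum_k(a_k^2+a_k'^2)\lesssim\lambda$, and Burkholder's inequality gives $\|X\|_{L^4}\lesssim\sqrt\lambda/p$.

For $j\le1/(2\lambda)$ we have $a_k\ge3\lambda/8$, and
$$\mathbb E\zeta_k^2\gtrsim\big(\mathbb E[V_k(+)-V_k(-)]\big)^2=\big(1-(1-\lambda p)^k\big)^2p^{-2}\gtrsim p^{-2}.$$
Samples at different pairs are independent, so the terms of $X$ are orthogonal. Hence $\mathbb EX^2\gtrsim\lambda/p^2$.

Since $\mathbb EX=0$, Hölder's inequality gives $\mathbb EX_-=\frac12\mathbb E|X|\gtrsim\sqrt\lambda/p$. By the Paley–Zygmund inequality, $X<-c_3\sqrt\lambda/p$ with constant probability. These constants are uniform over $\gamma\in[0,\frac12]$.

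Take $\gamma=c_3\sqrt\lambda/p$, with $c_3$ small enough that $\gamma\le\frac12$. The expected loss is then at least $c\min\{K\sqrt\lambda,1/K\}\ge cK^2/\sqrt T$. ∎

## E Variance Reduction, Proof of Theorem 5.1

Consider one round. Let $M=\operatorname{dist}(\bar Q)$, and choose $Q^*\in\mathcal Q^*$ with $\|\bar Q-Q^*\|=M/2$. Replace $r$ by $r-g^*$, which changes the iterates only by constants.

**Step 1: the exact target.** Let $y$ solve $y=(1-\beta)\bar Q+\beta\mathcal T_Py$. Then $\|y-Q^*\|\le M/2$ and $y-\bar Q=8\kappa(\mathcal T_Py-y)$. Assumption 1 gives $\operatorname{dist}(y)\le M/4$.

**Step 2: the recentering error.** Let $\epsilon=w-PV_{\bar Q}$, and let $\hat y$ solve the same equation with reward $r+\epsilon$. For some policy matrix $\Pi$,
$$\hat y-y=\beta(I-\beta P\Pi)^{-1}\epsilon .$$
Let $\sigma_*^2=PV_{Q^*}^2-(PV_{Q^*})^2$. Apply Bernstein's inequality to $V_{Q^*}$ and Hoeffding's inequality to $V_{\bar Q}-V_{Q^*}$. With probability at least $1-4|\mathcal Z|e^{-L}$,
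$$|\epsilon|\lesssim(\sigma_*+M)\sqrt{L/N}+HL/N.$$

We bound the total variance by the span, as in Zurek and Chen (2024). For this computation, shift $Q^*$ into $[-H,0]$. Then $\sigma_*^2\le(P\Pi-I)(Q^*)^2+2H$ for every $\Pi$, so
$$(I-\beta P\Pi)^{-1}\sigma_*^2\le H^2+2H/(1-\beta)\lesssim\kappa H .$$
By the Cauchy–Schwarz inequality and the choice of $N$,
$$\|\hat y-y\|\le C\kappa\big((\sqrt H+M)\sqrt{L/N}+HL/N\big)\le(M+\varepsilon)/32.$$

**Step 3: the inner loop.** Let $B=\|\bar Q-\hat y\|\le2(M+\varepsilon)$. Stop the iteration if $\|x_k-\hat y\|$ exceeds $2B$. Until then the noise is at most $6B$. By Azuma's inequality, its filter is $O(B\sqrt{\lambda L})$ with probability at least $1-2n|\mathcal Z|e^{-L}$. Subtracting the filter and using $\beta$-contraction gives
$$\|x_k-\hat y\|\le(1-\lambda(1-\beta))^kB+C\kappa B\sqrt{\lambda L}.$$
The last term equals $CB/\sqrt L$. So the iteration is never stopped, and $\|x_n-\hat y\|\le B/64$.

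The three steps give $\operatorname{dist}(x_n)\le M/2+\varepsilon/8$. Initially $M\le H$. Iterating over the rounds and taking a union bound proves the theorem. ∎
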